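\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb R}
\newcommand{\uu}{\mathbf u}
\newcommand{\ub}{\bar{\mathbf u}}

\title{A Short Stability Proof for a Bilevel\\ Proximal Gradient Descent Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a stability theorem of Cunis and Kolmanovsky for bilevel proximal gradient descent. The inner problem is linear-quadratic, both levels have convex penalties with compact domains, and all stationary points of the outer problem are assumed to be global minimizers. For step sizes below twice the reciprocal Lipschitz constants of the gradients, the solution set is shown to be globally asymptotically stable once the fixed number of inner iterations exceeds an explicit threshold. The proof treats the algorithm as block descent on a convex combination of the outer cost and the joint cost. It needs no small-gain theorem, no Lipschitz estimate for the inner solution, and no recursion for the inner error. Input-to-state stability with respect to errors in the outer gradient follows under the same assumptions.
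\end{abstract}

\noindent\emph{Keywords:} Bilevel optimization, Lyapunov functions, Proximal gradient descent, Input-to-state stability.

\section{Introduction}

A bilevel problem nests one optimization problem inside another \citep[see][for a survey]{Colson}. In control-aware design, for example, the inner problem finds the best control sequence for a given plant and the outer problem adjusts the plant \citep{CKC}. Solving the inner problem to completion at every design is costly. One would rather stop after a fixed number $\kappa$ of iterations and resume from that point at the next design.

\citet{CK} studied this scheme with proximal gradient steps on both levels, a linear-quadratic inner problem, and convex penalties with compact domains. Their main result states that the solution set is asymptotically stable for all large $\kappa$, provided that the step sizes are at most the reciprocal Lipschitz constants and that outer stationarity implies global optimality. Their argument derives Lipschitz continuity of the inner solution from strong regularity. It then establishes input-to-state stability (ISS) of three subsystems and closes the loop with the small-gain theorem of \citet{Noroozi}.

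More direct arguments are known for related algorithms. For smooth inner problems, \citet{Chen} obtain a decreasing potential by adding a multiple of the squared inner error to the outer cost. \citet{Bot}, for minimax problems, and \citet{Dizon}, for general multilevel problems, sum a recursion for the inner error. Like the small-gain argument, these proofs bound how far an outer step moves the inner minimizer and carry that bound into the next iteration. Block descent on the joint cost \citep{Bolte} needs no such estimate. However, it limits the outer step by the curvature of the joint cost, which can be arbitrarily larger than that of the optimal value, so it does not give the theorem (see Section~\ref{sec:special}).

In this paper, we show that block descent does give the theorem when it is applied to a convex combination of the outer cost and the joint cost. If the first inner step has length $r$ and the outer step has length $s$, this mixed cost falls by a fixed multiple of $r^2+s^2$, up to an error of order $\eta^\kappa rs$ with $\eta<1$. For large $\kappa$ the error is absorbed. The estimate involves the inner minimizer at a single parameter value, so nothing has to be tracked between iterations. The argument also allows step sizes up to, but excluding, twice the original bounds.

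The form of the mixed cost is not new: \citet{Yang} used the optimal value plus a multiple of the inner optimality gap as a potential for gradient descent--ascent with a small outer step. The simplification here comes from applying the descent inequality to the mixed cost itself and bounding the gradient error by the first inner step of the same iteration.

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|$ for the spectral norm. Gradients are column vectors, $\dom f$ is the set where $f$ is finite, and $\dist_{\mathcal A}$ is the distance to a set $\mathcal A$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ of comparison functions have their usual meaning.

\section{Preliminaries}

Let $f:\R^n\to\R\cup\{\infty\}$ be proper, convex, and lower semicontinuous, and let $t>0$. The point $\prox_{tf}(\xi)\in\dom f$ is the minimizer of $tf+\frac12|\cdot-\,\xi|^2$. We use the following textbook facts.

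\begin{property}[{\citealp[Theorems 6.39 and 6.42]{Beck}}]\label{prop:prox}
The map $\prox_{tf}$ is nonexpansive, and $y=\prox_{tf}(\xi)$ holds if and only if $\xi-y\in t\,\partial f(y)$, that is,
\begin{equation}\label{eq:prox}
 t\big(f(y)-f(x)\big)\le\langle \xi-y,\,y-x\rangle\qquad\text{for all }x\in\dom f.
\end{equation}
\end{property}

In particular, $f\circ\prox_{tf}$ is continuous even if $f$ is not. Indeed, with $y'=\prox_{tf}(\xi')$, two applications of \eqref{eq:prox} give $t|f(y)-f(y')|\le\max\{|\xi-y|,|\xi'-y'|\}\,|y-y'|$.

\subsection{Problem Statement}

For a parameter $p\in\R^l$ and controls $\uu=(u_0,\dots,u_{N-1})\in\R^{Nm}$, let
\[
 J(\uu,p)=\tfrac12x_N^\top S(p)x_N+\tfrac12\sum_{k=0}^{N-1}\big(x_k^\top Q(p)x_k+u_k^\top R(p)u_k\big),
\]
where $x_{k+1}=A(p)x_k+B(p)u_k+e(p)$ and $x_0$ is fixed. All data are smooth in $p$, with $Q,S\succeq0$ and $R\succ0$. We only use that $J$ is smooth and is quadratic in $\uu$ with a positive definite Hessian $H(p)$.

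The penalties $U$ on $\R^{Nm}$ and $P$ on $\R^l$ are proper, convex, and lower semicontinuous, and their domains $\mathcal U$ and $\mathcal P$ are compact. Put $\mathcal Z=\mathcal U\times\mathcal P$. The inner cost $J(\cdot,p)+U$ has a unique minimizer $\ub(p)$, with optimal value $\bar J(p)$. The outer problem is to minimize $\bar J+P$. Denote its minimum by $j^\star$ and its set of minimizers by $\mathcal P_\star$, and let
\[
 J_\star=\bar J+P-j^\star,\qquad \Omega=\{(\ub(p),p)\mid p\in\mathcal P_\star\}.
\]

Fix step sizes $\mu,\nu>0$ and an integer $\kappa\ge1$. One inner step is
\[
 G_p(\uu)=\prox_{\mu U}\big[\uu-\mu\nabla_{\uu}J(\uu,p)\big].
\]
The bilevel algorithm is $z^{\ell+1}=M(z^\ell)$, where $z=(\uu,p)$ and $M(z)=(\uu^+,p^+)$ is given by
\begin{equation}\label{eq:alg}
 \uu^+=G_p^\kappa(\uu),\qquad p^+=\prox_{\nu P}\big[p-\nu\nabla_pJ(\uu^+,p)\big].
\end{equation}
The map $M$ is continuous on $\R^{Nm}\times\R^l$ and takes its values in $\mathcal Z$.

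\begin{remark}
\citet{CK} display the iteration with $\prox_U$ and $\prox_P$, while the lemmas they apply to it include the step size, as \eqref{eq:alg} does. For indicator functions the two forms coincide. In general, the factors $\mu$ and $\nu$ are needed for minimizers to be fixed points; omitting them amounts to using the penalties $U/\mu$ and $P/\nu$.
\end{remark}

\subsection{Size Functions and Stability}

Following \citet{Sontag}, a \emph{size function} for a nonempty set $\mathcal A\subset\R^n$ is a continuous function $\omega:\R^n\to\R_{\ge0}$ with zero set $\mathcal A$ such that $\omega(x)\to\infty$ as $|x|\to\infty$. The set $\mathcal A$ is then compact, and for every sequence
\begin{equation}\label{eq:size}
 \omega(x_k)\to0\quad\Longleftrightarrow\quad\dist_{\mathcal A}(x_k)\to0,
\end{equation}
because each side says that the sequence is bounded and has all its cluster points in $\mathcal A$.

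The set $\mathcal A$ is \emph{globally asymptotically stable} for an iteration if every solution tends to $\mathcal A$ and, for each $\varepsilon>0$, solutions starting close enough to $\mathcal A$ stay within distance $\varepsilon$ of it. An iteration with inputs $d_k$ is \emph{$\omega$-ISS} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that all solutions with bounded inputs obey
\[
 \omega(x_k)\le\max\big\{\beta(\omega(x_0),k),\ \gamma(\sup\nolimits_j|d_j|)\big\}\qquad\text{for all }k\ge0.
\]

\subsection{Gradient of the Optimal Value}

The function $\bar J$ is continuously differentiable on $\R^l$, with
\begin{equation}\label{eq:danskin}
 \nabla\bar J(p)=\nabla_pJ(\ub(p),p).
\end{equation}
We recall the argument, which goes back to \citet{Danskin}. As $q\to p$, every cluster point of $\ub(q)$ in the compact set $\mathcal U$ minimizes $J(\cdot,p)+U$ by lower semicontinuity, so $\ub(q)\to\ub(p)$. By optimality,
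\[
 J(\ub(q),q)-J(\ub(q),p)\le\bar J(q)-\bar J(p)\le J(\ub(p),q)-J(\ub(p),p),
\]
and both bounds equal $\langle\nabla_pJ(\ub(p),p),q-p\rangle+o(|q-p|)$. This proves the claim. It also shows that $\bar J+P$ is lower semicontinuous, so $\mathcal P_\star$ is nonempty.

\section{Stability Analysis}

The hypotheses concern the step sizes and the exact outer step. Allowing for a gradient error $d$, we write the latter as
\[
 T(p,d)=\prox_{\nu P}\big[p-\nu(\nabla\bar J(p)+d)\big].
\]

\begin{assumption}\label{ass:step}
The gradient $\nabla\bar J$ is $L_p$-Lipschitz on $\mathcal P$, the gradients $\nabla_{\uu}J(\cdot,p)$ with $p\in\mathcal P$ are $L_u$-Lipschitz, and $\nu L_p<2$ and $\mu L_u<2$.
\end{assumption}

\begin{assumption}\label{ass:fix}
The set of fixed points of $T(\cdot,0)$ is $\mathcal P_\star$.
\end{assumption}

Both assumptions are in force throughout this section. They follow from those of \citet{CK}, who take $\nu L_p\le1$ and $\mu L_u\le1$ and require $J_\star$ and $\Lambda(p)=|T(p,0)-p|$ to be size functions for $\mathcal P_\star$. We record two standard estimates and then combine them.

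\subsection{Gradient Descent at a Fixed Parameter}

For $p\in\mathcal P$, the eigenvalues of $\mu H(p)$ lie in $(0,2)$. By compactness,
\[
 \eta=\max_{p\in\mathcal P}\|I-\mu H(p)\|<1.
\]

\begin{lemma}\label{lem:inner}
For $p\in\mathcal P$, the only fixed point of $G_p$ is $\ub(p)$, and for all $\uu$,
\[
 |G_p^\kappa(\uu)-\ub(p)|\le\frac{\eta^\kappa}{1-\eta}\,|G_p(\uu)-\uu|.
\]
\end{lemma}

\begin{proof}
This is Banach's a priori estimate. By Property~\ref{prop:prox}, the map $G_p$ is $\eta$-Lipschitz, and it fixes $\ub(p)$ because $-\nabla_{\uu}J(\ub(p),p)\in\partial U(\ub(p))$. Hence
\[
 |G_p^\kappa(\uu)-\ub(p)|\le\eta^\kappa|\uu-\ub(p)|
 \quad\text{and}\quad
 |\uu-\ub(p)|\le|\uu-G_p(\uu)|+\eta|\uu-\ub(p)|.\qedhere
\]
\end{proof}

\subsection{A Perturbed Gradient Step}

The next lemma is the usual sufficient decrease inequality with an error term \citep[compare][Lemma~10.4]{Beck}.

\begin{lemma}\label{lem:descent}
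Let $f$ be proper, convex, and lower semicontinuous, and let $g$ be differentiable with an $L$-Lipschitz gradient on $\dom f$. If $x\in\dom f$, $t>0$, and $y=\prox_{tf}[x-t(\nabla g(x)+d)]$, then
\[
 (g+f)(y)\le(g+f)(x)-\Big(\frac1t-\frac L2\Big)|y-x|^2+|d|\,|y-x|.
\]
\end{lemma}

\begin{proof}
Inequality \eqref{eq:prox} and integration of $\nabla g$ from $x$ to $y$ give, respectively,
\begin{align*}
 f(y)-f(x)&\le-\langle\nabla g(x)+d,\,y-x\rangle-\tfrac1t|y-x|^2,\\
 g(y)-g(x)&\le\langle\nabla g(x),\,y-x\rangle+\tfrac L2|y-x|^2.
\end{align*}
Add them and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Bilevel Gradient Descent}

Since $J$ is smooth and $\mathcal Z$ is compact and convex, there is $C>0$ such that $\nabla_pJ$ is $C$-Lipschitz on $\mathcal Z$ in each of its two arguments. Fix $\theta\in(0,1]$ with
\[
 L_\theta=(1-\theta)L_p+\theta C<2/\nu;
\]
every small $\theta$ will do. On $\mathcal Z$, define the \emph{mixed cost}
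\begin{equation}\label{eq:W}
 W(\uu,p)=(1-\theta)\bar J(p)+\theta\big(J(\uu,p)+U(\uu)\big)+P(p)-j^\star.
\end{equation}
We have $W\ge J_\star\ge0$ because $J+U\ge\bar J$, and $W=0$ on $\Omega$. Set
\[
 c=\min\Big\{\theta\Big(\frac1\mu-\frac{L_u}2\Big),\ \frac1\nu-\frac{L_\theta}2\Big\}>0
\]
and choose an integer $K\ge1$ with
\begin{equation}\label{eq:K}
 (1-\theta)\,C\,\frac{\eta^K}{1-\eta}\le c.
\end{equation}
Finally, for any $z=(\uu,p)\in\R^{Nm}\times\R^l$, let
\[
 r=|G_p(\uu)-\uu|,\qquad s=|p^+-p|,\qquad\rho(z)=\frac c2\,(r^2+s^2).
\]

\begin{proposition}\label{prop:descent}
If $\kappa\ge K$, then $W(M(z))\le W(z)-\rho(z)$ for all $z\in\mathcal Z$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:descent} with $d=0$, the first inner step lowers $J(\cdot,p)+U$ by at least $(1/\mu-L_u/2)r^2$, and the later ones do not raise it. Thus
\begin{equation}\label{eq:half1}
 W(\uu^+,p)\le W(\uu,p)-cr^2.
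\end{equation}
Up to a constant, $W(\uu^+,\cdot)$ equals $g+P$, where $g=(1-\theta)\bar J+\theta J(\uu^+,\cdot)$ has an $L_\theta$-Lipschitz gradient on $\mathcal P$. The outer step uses the vector $\nabla_pJ(\uu^+,p)=\nabla g(p)+d$, where, by \eqref{eq:danskin},
\[
 d=(1-\theta)\big(\nabla_pJ(\uu^+,p)-\nabla_pJ(\ub(p),p)\big).
\]
Lemma~\ref{lem:inner} and \eqref{eq:K} give $|d|\le cr$. Hence Lemma~\ref{lem:descent} yields
\begin{equation}\label{eq:half2}
 W(\uu^+,p^+)\le W(\uu^+,p)-cs^2+crs.
\end{equation}
Add \eqref{eq:half1} and \eqref{eq:half2}, and use $rs\le\frac12(r^2+s^2)$.
\end{proof}

The penalties may make $W$ discontinuous, and the initial point may lie outside $\mathcal Z$. Evaluating $W$ one step ahead deals with both, in the spirit of the forward--backward envelope \citep[see][]{Themelis}. The resulting theorem contains the main result of \citet[Section~3.3]{CK}.

\begin{theorem}\label{thm:main}
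Under Assumptions~\ref{ass:step} and~\ref{ass:fix}, for every $\kappa\ge K$, the set $\Omega$ is globally asymptotically stable for \eqref{eq:alg} on $\R^{Nm}\times\R^l$. Along every solution, $|p^{\ell+1}-p^\ell|\to0$ and $|\uu^{\ell+1}-\ub(p^\ell)|\to0$.
\end{theorem}

\begin{proof}
First, $\rho$ is a size function for $\Omega$. It is continuous, and $\rho\ge\frac c2\dist_{\mathcal Z}^2$ because $(G_p(\uu),p^+)\in\mathcal Z$. So $\rho$ tends to infinity with $|z|$ and is positive outside $\mathcal Z$. On $\mathcal Z$, the equation $r=0$ means $\uu=\ub(p)$. In that case $\uu^+=\uu$ and $p^+=T(p,0)$ by \eqref{eq:danskin}, so $s=0$ means $p\in\mathcal P_\star$. Thus $\rho$ has zero set $\Omega$, and $M$ fixes each point of $\Omega$.

Now let
\[
 V=W\circ M+\rho.
\]
The terms $U(\uu^+)$ and $P(p^+)$ depend continuously on $z$ by the observation after Property~\ref{prop:prox}, so $V$ is continuous. Since $V\ge\rho$ and $V=0$ on $\Omega$, it too is a size function for $\Omega$. For every $z$, Proposition~\ref{prop:descent} applied at $M(z)\in\mathcal Z$ gives
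\begin{equation}\label{eq:lyap}
 V(M(z))\le W(M(z))=V(z)-\rho(z).
\end{equation}
Hence $V(z^\ell)\le V(z^0)$ for all $\ell$, and $\sum_\ell\rho(z^\ell)\le V(z^0)$. By \eqref{eq:size}, the first bound gives stability and the second gives $z^\ell\to\Omega$. The last two limits follow from $\rho(z^\ell)\to0$ and Lemma~\ref{lem:inner}.
\end{proof}

\begin{remark}\label{rem:K}
If $\nu C<2$, we may take $\theta=1$ and $K=1$. Proposition~\ref{prop:descent} is then the block descent argument of \citet{Bolte}. Otherwise, for the original step sizes $\nu L_p\le1$ and $\mu L_u\le1$, take $\theta=1/(2\nu C)$. Then $1/c\le4\nu\max\{1,\mu C\}$, so \eqref{eq:K} holds whenever
\[
 4\nu C\max\{1,\mu C\}\,\eta^K\le1-\eta.
\]
\end{remark}

\subsection{Input-to-State Stability}

Theorem~\ref{thm:main} was proved without ISS, which can now be deduced from the same construction. Part~(b) below is the theorem in Section~3.2 of \citet{CK}.

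\begin{corollary}
Let Assumptions~\ref{ass:step} and~\ref{ass:fix} hold.
\begin{enumerate}
\item[(a)] For $\kappa\ge K$, algorithm \eqref{eq:alg} with an input $d_\ell$ added to $\nabla_pJ(\uu^+,p)$ is $\omega$-ISS for every size function $\omega$ for $\Omega$.
\item[(b)] The iteration $p^{\ell+1}=T(p^\ell,d_\ell)$ is $\omega$-ISS for every size function $\omega$ for $\mathcal P_\star$.
\end{enumerate}
\end{corollary}

\begin{proof}
The input moves the next iterate by at most $\nu|d_\ell|$ and leaves it in the compact set $\mathcal Z$ or $\mathcal P$, respectively. So (a) follows from \eqref{eq:lyap} and Lemma~\ref{lem:iss} in the appendix.

For (b), the map $F=T(\cdot,0)$ is continuous with values in $\mathcal P$. By Assumption~\ref{ass:fix}, $\rho_0(p)=(1/\nu-L_p/2)|F(p)-p|^2$ is a size function for $\mathcal P_\star$. Lemma~\ref{lem:descent} gives $J_\star\circ F\le J_\star-\rho_0$ on $\mathcal P$. As in the proof of Theorem~\ref{thm:main}, $V_0=J_\star\circ F+\rho_0$ is a size function for $\mathcal P_\star$ with $V_0\circ F\le V_0-\rho_0$ on $\R^l$, and Lemma~\ref{lem:iss} applies again.
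\end{proof}

\section{Special Case}\label{sec:special}

A scalar example shows that the threshold $K$ cannot be dropped. Given $\nu\ge2$, take $N=1$, $x_1=u-p$, $S=1$, $Q=0$, and $R=1/(\nu-1)$, and let $U$ and $P$ be the indicator function of $[-1,1]$. For $p\in\mathcal P$,
\[
 J(u,p)=\frac{(u-p)^2}2+\frac{u^2}{2(\nu-1)},\qquad
 \bar u(p)=\frac{\nu-1}\nu\,p,\qquad
 \bar J(p)=\frac{p^2}{2\nu}.
\]
With $\mu=(\nu-1)/(2\nu)$ we have $\nu L_p=1$, $\mu L_u=\eta=\frac12$, and $C=1$. Moreover, $T(p,0)=0$ on $\mathcal P$, so both assumptions hold and $\Omega=\{0\}$. By Remark~\ref{rem:K}, the origin is globally asymptotically stable if $2^\kappa\ge8\nu$.

Near the origin the constraints are inactive. With $q=2^{-\kappa}$, the algorithm is then the linear map
\[
 u^+=qu+(1-q)\bar u(p),\qquad p^+=(1-\nu)p+\nu u^+.
\]
Its characteristic polynomial $\lambda^2+q(\nu-2)\lambda-q(\nu-1)$ has the value $1-q(2\nu-3)$ at $\lambda=-1$. If $2^\kappa<2\nu-3$, there is therefore an eigenvalue below $-1$, and the origin is unstable. In this family, $\log_2\nu+O(1)$ inner iterations are thus both necessary and sufficient.

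\begin{remark}
The proofs of \citet{CK} use a linear bound $\Lambda\le bJ_\star$, which does not follow from compactness. In this example, $\Lambda(p)=|p|$ and $J_\star(p)=p^2/(2\nu)$ on $\mathcal P$, so no such $b$ exists. The proofs above establish their two results without that bound.
\end{remark}

\section{Conclusion}

For linear-quadratic inner problems and convex penalties with compact domains, under Assumptions~\ref{ass:step} and~\ref{ass:fix}, stability of bilevel proximal gradient descent with enough inner iterations follows from Banach's estimate and one descent inequality applied to each block of a mixed cost. The argument relies on the outer cost being the optimal value of the inner problem plus a penalty. It does not address bilevel problems whose two levels have unrelated costs.

\appendix
\section*{Appendix}

The following lemma is not needed for Theorem~\ref{thm:main}. It combines the standard ISS Lyapunov argument \citep{Jiang} with the comparison of size functions \citep{Sontag}.

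\begin{lemma}\label{lem:iss}
Let $F$ map $\R^n$ into a compact set $\mathcal C\subset\R^n$. Let $V$, $\rho$, and $\omega$ be size functions for the same set, with $V\circ F\le V-\rho$. Then there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that, for every $\delta\ge0$, every sequence with $x_{k+1}\in\mathcal C$ and $|x_{k+1}-F(x_k)|\le\delta$ for all $k\ge0$ satisfies
\[
 \omega(x_k)\le\max\{\beta(\omega(x_0),k),\ \gamma(\delta)\}.
\]
\end{lemma}

\begin{proof}
Any nondecreasing $m:\R_{\ge0}\to\R_{\ge0}$ with $m(t)\to0$ as $t\to0$ lies below the $\mathcal K_\infty$ function $t+\int_1^2m(t\tau)\,d\tau$. For two size functions $\omega_1,\omega_2$ for the same set, \eqref{eq:size} lets us apply this to $m(t)=\max\{\omega_2(x)\mid\omega_1(x)\le t\}$. So each is bounded by a $\mathcal K_\infty$ function of the other. It therefore suffices to treat $\omega=V$, and we have $\rho\ge2\alpha\circ V$ for some $\alpha\in\mathcal K_\infty$. Likewise, the modulus of continuity of $V$ on $\mathcal C$ lies below some $\sigma\in\mathcal K_\infty$. Thus $v_k=V(x_k)$ obeys
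\[
 v_{k+1}\le v_k-2\alpha(v_k)+\sigma(\delta).
\]
Put $\gamma=\sigma+\alpha^{-1}\circ\sigma$. If $v_{k+1}>\gamma(\delta)$, then $\alpha(v_k)>\sigma(\delta)$, so $v_{k+1}\le v_k-\alpha(v_k)$ and in particular $v_k>\gamma(\delta)$. By backward induction, $v_k>\gamma(\delta)$ implies $v_0\ge\dots\ge v_k$ and $v_k+k\alpha(v_k)\le v_0$. The claim follows with the $\mathcal{KL}$ function $\beta(\cdot,k)=(\mathrm{id}+k\alpha)^{-1}$.
\end{proof}

\end{document}
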